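# 固定中心与有界步长下系数正则化在线铰链损失分类的精确学习指数

Claude

*Autonomous unpublished manuscript*

**摘要：** 本文研究中心固定、步长有界且预先给定的铰链损失系数正则化在线分类算法，假设正则化误差为 $O(\lambda^\beta)$，$0<\beta<1$。若 Bayes 规则几乎处处唯一，则中心个数 $m=2$ 与 $m\ge3$ 时最坏情形的最优学习指数分别为 $\beta$ 与 $\beta/(1+\beta)$，而 $m=1$ 时可达到指数收敛。对给定的步长上界，下界由一个与样本容量无关的分布实现，并对一切容许参数成立。

**关键词：** 在线分类；系数正则化；铰链损失；下界

# Exact Learning Exponents of Coefficient Regularized Online Hinge-Loss Classification with Fixed Centres and Bounded Step Sizes

**Abstract:** We study coefficient regularized online classification with the hinge loss and $m$ fixed centres, when the regularization error is $O(\lambda^\beta)$ with $0<\beta<1$. The step sizes $\eta_t$ are deterministic, obey a prescribed bound, and satisfy $\lambda\eta_t\le1/2$. For $m\ge3$ we construct a kernel and a single distribution, with label noise at most $1/4$, on which the expected excess misclassification error is at least $cT^{-\beta/(1+\beta)}(\log T)^{-8}$ for every sample size $T\ge2$. This holds for all such parameters and all deterministic averages of the iterates, even if they are tuned to the distribution. Thus three centres already force the exponent of the dimension-free upper bound. With two centres and an almost everywhere unique Bayes rule, the optimal worst-case exponent is exactly $\beta$. With one centre, or with the Bayes rule in the hypothesis space, suitable parameters give exponential convergence.

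**Key words:** online classification; coefficient regularization; hinge loss; lower bounds; learning rates

## 0 Introduction

Support vector machines [2] classify by minimizing a regularized hinge loss. For large samples the minimization is often replaced by one pass of stochastic gradient descent. Ying and Zhou [3] analysed this procedure in a reproducing kernel Hilbert space, and Tian and Sheng [1] carried the analysis to a Euclidean space of coefficients. We ask how much the finite dimension of that space can improve the learning rate.

Let $K$ be a Mercer kernel on a compact metric space $X$, and fix centres $\bar x_1,\dots,\bar x_m\in X$ that do not depend on the sample. With $|\cdot|$ the Euclidean norm, put
$$\Phi(x)=(K(x,\bar x_1),\dots,K(x,\bar x_m)),\qquad \kappa=\sup_X|\Phi|>0,\qquad f_\alpha=\langle\alpha,\Phi\rangle .$$
Let $\rho$ be a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$, regression function $f_\rho(x)=E(y\mid x)$ and Bayes rule $f_c=\operatorname{sgn}f_\rho$. Write $\xi=y\Phi(x)$, and $\xi_t=y_t\Phi(x_t)$ for independent examples $(x_t,y_t)$ drawn from $\rho$. For the hinge loss, the algorithm of [1] is
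$$\alpha_1=0,\qquad \alpha_{t+1}=(1-\lambda\eta_t)\alpha_t+\eta_tI_t\xi_t,\qquad I_t=\mathbf 1\{\langle\alpha_t,\xi_t\rangle\le1\}. \tag{0.1}$$
We measure its output by the excess misclassification error
$$\operatorname{err}(\alpha)=\rho\{\operatorname{sgn}f_\alpha(x)\ne y\}-\rho\{f_c(x)\ne y\}.$$

Let $\mathcal E(\alpha)=E(1-\langle\alpha,\xi\rangle)_+$ be the generalization error. The least hinge risk of a measurable function is $\mathcal E^*=\int(1-|f_\rho|)\,d\rho_X$. Put $\Delta=\mathcal E-\mathcal E^*$. The regularization error is
$$D(\lambda)=\min_{\alpha\in\mathbb R^m}\Big\{\Delta(\alpha)+\frac\lambda2|\alpha|^2\Big\},$$
and $\alpha_\lambda$ denotes the minimizer. Corollary 3 of [1] gives the rate $O(T^{\epsilon-\beta/(2\beta+2)})$ under the assumption
$$\inf_\alpha\{\|f_\alpha-f_c\|_{L^1(\rho_X)}+\lambda|\alpha|^2\}=O(\lambda^\beta). \tag{0.2}$$
Its proof uses only the consequence
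$$D(\lambda)=O(\lambda^\beta),\qquad\lambda\to0. \tag{0.3}$$

Better upper bounds under (0.3) are known. The standard estimate for averaged iterates [4] gives $O(T^{-\beta/(1+\beta)})$ in any dimension, and averaging can be avoided by suitable step sizes [5, 6]. Without label noise, perceptron mistake bounds [7] give the order $T^{-\beta}$ for a randomly selected perceptron iterate. Exponential rates are known under margin assumptions for stochastic gradient methods with smooth losses [12, 13] and for the batch hinge loss [14].

The lower bounds for stochastic subgradient methods in [6, 8, 9] concern the convex objective, and their instances may change with $T$. They do not determine the misclassification error on a fixed distribution, which is what [1] estimates. Long and Servedio [10] showed how some examples can pull the minimizer of a convex loss to the wrong side of others. Their obstruction is inconsistency of that minimizer, which (0.3) rules out.

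Our construction uses a similar competition between examples, at infinitely many scales. The decisive pull comes from the fluctuations of the algorithm itself. The resulting lower bound is individual in the sense of Antos and Lugosi [11], since the distribution does not depend on $T$. It also does not depend on the parameters, and the bound holds at every $T\ge2$.

## 1 Results

**Definition 1.** Fix $H\ge1$. Deterministic parameters $\lambda\ge0$ and $\eta_1,\dots,\eta_T>0$ are *admissible* if
$$\kappa^2\eta_t\le H,\qquad\lambda\eta_t\le\tfrac12\qquad(1\le t\le T).$$
They may depend on $T$, the kernel, the centres and $\rho$. The steps need not be monotone.

The parameters in Corollary 3 of [1] are admissible for a suitable $H$. Our main result is the following lower bound.

**Theorem 1.** Let $0<\beta<1$, $H\ge1$ and $m\ge2$. Put $r=\beta$ if $m=2$, and $r=\beta/(1+\beta)$ if $m\ge3$. There exist $X$, $K$, $m$ centres, a distribution $\rho$ and a constant $c>0$ with the following properties.

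(1) Condition (0.3) holds, and $|f_\rho|\ge1/2$ almost everywhere.

(2) For every $T\ge2$, all admissible parameters, and all deterministic weights $\pi_t\ge0$ with $\sum_{t=1}^T\pi_t=1$,
$$E\operatorname{err}\Big(\sum_{t=1}^T\pi_t\alpha_{t+1}\Big)\ge c\,T^{-r}(\log T)^{-8}. \tag{1.1}$$

Theorem 1 is proved in Sections 2–4. The choice $\pi_T=1$ gives the last iterate. For the matching upper bounds we use
$$\lambda=0,\qquad\eta_t=\frac{\eta}{\kappa^2}\Big(1-\frac{t-1}{T+1}\Big)^2,\qquad0<\eta\le1. \tag{1.2}$$

**Theorem 2.** Assume (0.3) with $0<\beta<1$, and use (1.2).

(1) For any $m$, the choice $\eta=T^{-\beta/(1+\beta)}$ gives $E\operatorname{err}(\alpha_{T+1})=O(T^{-\beta/(1+\beta)})$.

(2) If $m=2$ and $f_\rho\ne0$ almost everywhere, the choice $\eta=(\log T)^{-2}$ gives $E\operatorname{err}(\alpha_{T+1})=O(T^{-\beta}(\log T)^{2\beta})$.

The implied constants may depend on $\rho$ and $\Phi$. Part (1) is the known rate, which our proof of part (2) yields on the way. Part (2) needs no quantitative noise condition, and its parameters do not involve $\beta$. Both rates are also attained with a positive $\lambda$; see Remark 2.

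**Theorem 3.** Assume one of the following:

(a) condition (0.2) holds for some $\beta>0$;

(b) $D(\lambda)=O(\lambda)$;

(c) $m=1$ and $D(\lambda)\to0$.

Then there are $\lambda,a,c>0$, depending on $\rho$ and $\Phi$, such that the steps $\eta_t=a/T$ give $E\operatorname{err}(\alpha_{T+1})\le e^{-cT}$ for all large $T$.

Theorems 2 and 3 are proved in Section 6. With fixed centres, (0.2) is therefore much stronger than (0.3). Under (0.3), the three theorems determine the optimal exponent in every dimension.

**Corollary 1.** Fix $H\ge1$ and $0<\beta<1$. Consider all problems with $m$ centres that satisfy (0.3) and have $f_\rho\ne0$ almost everywhere. Let $r(m,\beta)$ be the supremum of the $r$ for which each such problem admits admissible parameters with $E\operatorname{err}(\alpha_{T+1})=O(T^{-r})$. Then
$$r(m,\beta)=\begin{cases}\infty,&m=1,\\ \beta,&m=2,\\ \beta/(1+\beta),&m\ge3.\end{cases}$$

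## 2 Construction of the Distribution

Put $s=2\beta/(1-\beta)$, so that
$$\beta=\frac s{s+2},\qquad\frac\beta{1+\beta}=\frac s{2s+2}.$$
In the plane, define
$$e=(1,0),\qquad\theta_j=1-\frac1{2j},\qquad n_j=(-\sin\theta_j,\cos\theta_j),\qquad j\ge1.$$
Note that $\langle e,n_j\rangle\le-1/3$ and $\cos\theta_j\ge1/2$.

For $m=3$, let $\mu$ be the probability measure on $\mathbb R\times\mathbb R^2$ with the following atoms, where $j\ge1$.

| Atom | Mass |
|---|---|
| $V_j=(0,2^{-j}n_j)$ | $\nu\,2^{-sj}j^{-3s-6}$ |
| $U_j=(0,2^{-j}e)$ | $\nu_0\,2^{-sj}$ |
| $B_j=(1,2^{-j}e)$ | $\nu_0\,j^{-2}$ |
| $A=(1,0,0)$ | $3M/4$ |
| $-A$ | $M/4$ |

Here $0<\nu\le\nu_0\le1$. The number $\nu_0=\nu_0(\beta)$ is so small that the first three families have total mass at most $1/16$ for every such $\nu$. The remaining mass is $M\ge15/16$. We fix $\nu$ in Section 4.

For $m>3$, append zero coordinates. For $m=2$, keep only the atoms $U_j$ and $V_j$, delete their first coordinate, and put all remaining mass at $e$.

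Let $X$ be the compact set consisting of the atoms, their negatives, the origin and the standard basis vectors. Take $K(x,x')=\langle x,x'\rangle$, with the basis vectors as centres. Then $\Phi(x)=x$ and $\kappa\ge1$, so admissible steps satisfy $\eta_t\le H$. To define $\rho$, draw $\xi\sim\mu$ and an independent fair sign $y$, and set $x=y\xi$.

The atoms $U_j$ and $B_j$ push the planar component of the iterate along $e$, which is the wrong direction for every $V_j$. The noisy pair $\pm A$ makes the first coordinate fluctuate. These fluctuations keep triggering updates at the $B_j$, although the single vector $(1,0,0)$ gives every $B_j$ zero loss.

**Lemma 1.** The distribution $\rho$ satisfies part (1) of Theorem 1.

**Proof.** The vector $w=(1,4)$ satisfies $\langle w,e\rangle=1$ and $\langle w,n_j\rangle\ge1$. Hence the only possible pair of opposite atoms is $\pm A$. So $|f_\rho|=1/2$ at $\pm A$ and $|f_\rho|=1$ at the other atoms.

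Take $\alpha=(1,2^Jw)$, or $\alpha=2^Jw$ if $m=2$. Then $f_\alpha=f_c$ at $\pm A$. All other atoms have zero loss, except possibly $U_j$ and $V_j$ with $j>J$, whose loss is at most $1$. Therefore $D(\lambda)\le C(2^{-sJ}+\lambda4^J)$. Taking $2^J$ of order $\lambda^{-1/(s+2)}$ gives (0.3). ∎

## 3 Bounding the Learning Sequence

In this section and the next, $\rho$ is the distribution of Section 2. Unspecified positive constants depend only on $\beta$ and $H$, and not on $\nu$ until $\nu$ is fixed. We allow zero steps, provided that some step is positive. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_{t-1}$.

We first remove the factor $1-\lambda\eta_t$ by rescaling. Define
$$\tau_t=\prod_{i=t}^T(1-\lambda\eta_i),\qquad\tau_{T+1}=1,\qquad\omega_t=\eta_t\tau_{t+1}\le H,\qquad S=\sum_{t=1}^T\omega_t\in(0,HT].$$
Write $\tau_t\alpha_t=(v_t,z_t)$ with $z_t\in\mathbb R^2$, omitting zero coordinates, and omitting $v_t$ if $m=2$. Then
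$$(v_{t+1},z_{t+1})=(v_t,z_t)+\omega_tI_t\xi_t,\qquad I_t=\mathbf 1\{\langle(v_t,z_t),\xi_t\rangle\le\tau_t\}. \tag{3.1}$$

Let $t_0$ be the first index with $\tau_{t_0}\ge1/4$. Then
$$\sum_{t=t_0}^T\omega_t\ge S/2. \tag{3.2}$$
This is clear if $t_0=1$. Otherwise $\tau_{t_0}\le2\tau_{t_0-1}<1/2$. The identity $\lambda\omega_t=\tau_{t+1}-\tau_t$ then gives $\lambda\sum_{t\ge t_0}\omega_t>1/2$ and $\lambda S\le1$.

Every update adds to $z_t$ a nonnegative multiple of $e$ or of some $n_j$. Let $P$ be the total coefficient of $e$ added during the run. Let $Q_J$ be the total coefficient added of all the $n_j$ with $j>J$. For all $t$ and all $J\ge1$,
$$\langle z_t,e\rangle\le P,\qquad EQ_0\le\nu S,\qquad EQ_J\le S\,2^{-(s+1)J}J^{-3s-6}. \tag{3.3}$$
The last two bounds follow from $EQ_J\le S\sum_{j>J}2^{-j}\mu(V_j)$.

The next lemma shows that updates at $V_1,\dots,V_J$, however numerous, cannot undo the effect of a large $P$ on the later atoms.

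**Lemma 2.** Let $z=z_{T+1}$. For every sample and all $k>J\ge1$,
$$\langle z,n_k\rangle\le4(2^J+H+Q_J)-\frac P{10J^2}. \tag{3.4}$$

**Proof.** We claim that some $i\le J$ satisfies
$$\langle z,n_i\rangle\le2^J+H+Q_J. \tag{3.5}$$
If none of $V_1,\dots,V_J$ triggers an update, take $i=1$. Otherwise, let the last such update occur at time $t$, at the atom $V_i$. By (3.1), $\langle z_t,n_i\rangle\le2^i$. That update adds at most $H$ to this inner product. Later multiples of $e$ decrease it, and all other later updates add at most $Q_J$ in total. This proves (3.5).

Put $n_J^\perp=(\cos\theta_J,\sin\theta_J)$. We have $\langle e,n_J^\perp\rangle\ge1/2$, and $\langle n_j,n_J^\perp\rangle=\sin(\theta_J-\theta_j)\ge0$ for $j\le J$. Thus
$$\langle z,n_J^\perp\rangle\ge P/2-Q_J. \tag{3.6}$$
Taking inner products with $n_J$ and $n_J^\perp$ verifies the identity
$$\cos(\theta_J-\theta_i)\,n_k=\cos(\theta_k-\theta_J)\,n_i-\sin(\theta_k-\theta_i)\,n_J^\perp .$$
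Both cosines lie in $[1/2,1]$, and
$$\sin(\theta_k-\theta_i)\ge\sin\frac1{2J(J+1)}\ge\frac1{5J^2}.$$
Now take the inner product of the identity with $z$ and use (3.5) and (3.6). ∎

It remains to show that no admissible parameters can keep $P$ small.

**Lemma 3.** There are constants $c_0,\gamma>0$ such that $\Pr(P\ge p)\ge\gamma$ in each of the following cases:

(a) $p=c_0\min\{S,S^{1/(s+2)}\}$;

(b) $m\ge3$ and $p=c_0S/(\sqrt T\log^2T)$.

**Proof.** Both cases use one observation. Let $\xi^\circ$ be $U_j$ or $B_j$, and suppose that its mass $q$ satisfies $qS\ge c\min\{1,S\}$. Suppose also that there are a number $p_0$ and $\mathcal F_t$-measurable variables $\chi_t\in\{0,1\}$ with
$$E\sum_t\omega_t\chi_t\ge cS,\qquad I_t=1\ \text{ whenever }\chi_t=1,\ \xi_t=\xi^\circ\text{ and }P\le p_0. \tag{3.7}$$
Put $Y=2^{-j}\sum_t\omega_t\chi_t\mathbf 1\{\xi_t=\xi^\circ\}$. Then $P\ge\min\{p_0,Y\}$ and $EY\ge c2^{-j}qS$. Since $\chi_t\le1$ and $\max_t\omega_t\le H\min\{1,S\}$,
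$$EY^2\le4^{-j}\big(q^2S^2+qS\max_t\omega_t\big)\le C4^{-j}q^2S^2.$$
By the Paley–Zygmund inequality, with probability bounded below by a positive constant,
$$P\ge\min\{p_0,\;c'2^{-j}qS\}. \tag{3.8}$$

For (a), let $j$ be the least positive integer with $2^j\ge S^{1/(s+2)}$. Take
$$\xi^\circ=U_j,\qquad\chi_t=\mathbf 1\{t\ge t_0\},\qquad p_0=2^j/4.$$
Then (3.7) follows from (3.1)–(3.3). If $S\le1$, then $j=1$ and $q$ is a constant. If $S>1$, then $qS\ge cS^{2/(s+2)}$ and $2^{-j}qS\ge cS^{1/(s+2)}$. In both cases (3.8) applies and proves (a).

For (b), let $S_0\ge1$ be a large constant. If $S\le S_0\sqrt T$, the claim follows from (a) after decreasing $c_0$. Assume $S>S_0\sqrt T$, and put
$$d_t=\tau_t-v_t,\qquad h=\frac S{64HT}\le\frac1{64},\qquad\chi_t=\mathbf 1\{t\ge t_0,\ d_t\ge h\}.$$
We first verify the expectation bound in (3.7). Let $g_t\in\{-1,0,1\}$ be the first coordinate of $I_t\xi_t$, so that
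$$d_{t+1}=d_t-\omega_tg_t+(\tau_{t+1}-\tau_t).$$
If $d_t<0$, the atom $-A$ triggers an update and $A$ does not. Hence $E(g_t\mid\mathcal F_t)\le-M/4+1/16\le-1/8$. If $d_t\ge0$, the atom $A$ triggers an update, and $E(g_t\mid\mathcal F_t)\ge0$.

In both cases $d_tE(g_t\mid\mathcal F_t)\ge0$, so
$$\|d_{t+1}\|_{L^2}\le(\|d_t\|_{L^2}^2+\omega_t^2)^{1/2}+\tau_{t+1}-\tau_t.$$
Starting from $d_1=\tau_1$, induction gives
$$\|d_t\|_{L^2}\le\tau_t+\Big(\sum_{i<t}\omega_i^2\Big)^{1/2}\le1+\sqrt{HS}. \tag{3.9}$$

Consider the increasing, $17$-Lipschitz function $\psi(d)=d+16(d-h)_+$. For $t\ge t_0$, we bound $E(\psi(d_{t+1})-\psi(d_t)\mid\mathcal F_t)$ from below in three cases.

- If $d_t<0$, it is at least $\omega_t/8$.
- If $0\le d_t<h$, then $v_t>0$, so $-A$ triggers an update. This atom has mass at least $1/8$ and gives $d_{t+1}\ge\omega_t$. The conditional increment is therefore at least $-\omega_t+2(\omega_t-h)=\omega_t-2h$.
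- If $d_t\ge h$, it is at least $-17\omega_t$.

In every case it is at least $\omega_t/8-2h-18\omega_t\chi_t$. Summing over $t\ge t_0$ and using (3.2) and (3.9), we obtain, for $S_0$ large enough,
$$18\,E\sum_t\omega_t\chi_t\ge\frac S{16}-2hT-34(1+\sqrt{HS})\ge\frac S{64}.$$

Now let $j$ be the least integer with $2^j\ge\sqrt T$, and take $\xi^\circ=B_j$ and $p_0=2^jh$. If $\chi_t=1$ and $P\le p_0$, then $2^{-j}\langle z_t,e\rangle\le h\le d_t$, so $B_j$ triggers an update. Thus (3.7) holds. Moreover, $q\ge c/\log^2T$, $qS\ge c$, and $p_0\ge S/(64H\sqrt T)$. Hence (3.8) proves (b). ∎

## 4 General Lower Bounds

We combine Lemmas 2 and 3 in a form that is preserved by averaging.

**Lemma 4.** One can fix $\nu=\nu(\beta,H)>0$ so that the following holds. For every $T\ge2$ there is an index $k$, independent of the parameters, with
$$\mu(V_k)\ge c\,T^{-r}(\log T)^{-8}. \tag{4.1}$$
For all admissible parameters, there are a number $L>0$ and a random variable $W\ge0$ such that
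$$\langle z_{T+1},n_k\rangle\le W-L,\qquad EW\le(1-\gamma/2)L. \tag{4.2}$$

**Proof.** Let $p$ be the value in Lemma 3(a) if $m=2$, and the larger of the two values in Lemma 3 if $m\ge3$. Let $S_1\ge1$ be a large constant.

Suppose first that $S>S_1$, and put $u=(S/p)^{1/(s+1)}$. Since $p\ge c_0S^{1/(s+2)}$, we have $u\le Cp$. Since $T\ge S/H$, we have $u\to\infty$ uniformly as $S\to\infty$. Let $J$ be the largest positive integer with $J^32^J\le u$. Then $J^32^J\ge u/16$, and (3.3) gives
$$2^J\le\frac{Cp}{J^3},\qquad EQ_J\le\frac S{(J^32^J)^{s+1}J^3}\le\frac{Cp}{J^3}.$$
Define
$$L=\frac p{10J^2},\qquad W=4(2^J+H+Q_J)+L\,\mathbf 1\{P<p\}.$$
Lemma 2 gives the first inequality of (4.2) for every $k>J$. Lemma 3 and the bound $H\le H2^J$ give $EW\le(C/J+1-\gamma)L$. Fix $S_1$ so large that $C/J\le\gamma/2$. This choice does not depend on $\nu$.

Suppose next that $S\le S_1$. Then $p\ge c_0S/S_1$, and $\langle z_{T+1},n_k\rangle\le Q_0-P/3$ for every $k$. Take
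$$L=p/3,\qquad W=Q_0+L\,\mathbf 1\{P<p\}.$$
Since $EQ_0\le\nu S$, (4.2) holds once we fix $\nu=\min\{\nu_0,\gamma c_0/(6S_1)\}$.

It remains to choose $k$. When $S>S_1$, we have $u\le CT^{1/(s+2)}$ for $m=2$, and $u\le C(\sqrt T\log^2T)^{1/(s+1)}$ for $m\ge3$. In both cases
$$u\le u_T:=CT^{r/s}(\log T)^{2/(s+1)},$$
where we may assume $u_T\ge2$. Let $k$ be the least positive integer with $k^32^k>u_T$. Then $k$ exceeds every $J$ used above, $k^32^k\le16u_T$, and $k\le C\log T$. As $\mu(V_k)=\nu(k^32^k)^{-s}k^{-6}$, (4.1) follows. ∎

**Proof of Theorem 1.** Part (1) is Lemma 1. For part (2), observe that $\alpha_{t+1}$ is the last iterate of the run of length $T$ in which all steps after time $t$ are set to zero. Lemma 4 applied to these runs gives $L_t$ and $W_t$, with one common index $k$.

Let $\bar z$ be the planar component of $\sum_t\pi_t\alpha_{t+1}$. Put $\bar W=\sum_t\pi_tW_t$ and $\bar L=\sum_t\pi_tL_t>0$. Then
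$$\langle\bar z,n_k\rangle\le\bar W-\bar L,\qquad E\bar W\le(1-\gamma/2)\bar L.$$
By Markov's inequality, $\langle\bar z,n_k\rangle<0$ with probability at least $\gamma/2$. On this event both noise-free inputs $\pm V_k$ are misclassified, so the excess error is at least $\mu(V_k)$. Now (4.1) gives (1.1). ∎

**Remark 1.** In these examples the Bayes rule is a halfspace and $|f_\rho|\ge1/2$. Minimizing the empirical misclassification error over halfspaces therefore has expected excess error $O(T^{-1}\log T)$ [15]. The slow rate (1.1) is caused by the algorithm.

## 5 Excess Generalization Error

We return to a general $\rho$. Replacing $(\Phi,\alpha,\eta_t,\lambda)$ by $(\Phi/\kappa,\kappa\alpha,\kappa^2\eta_t,\lambda/\kappa^2)$, we assume $\kappa=1$.

The conditional hinge risk at $x$ is piecewise linear and is minimized at $f_c(x)$. Its slopes give
$$\Delta(\alpha)\ge\int|f_\rho|(1-f_cf_\alpha)_+\,d\rho_X\ge\operatorname{err}(\alpha), \tag{5.1}$$
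$$\Delta(\alpha)\ge\int\vartheta\,|f_\alpha-f_c|\,d\rho_X,\qquad\vartheta=\min\Big\{|f_\rho|,\frac{1-|f_\rho|}2\Big\}. \tag{5.2}$$
Inequality (5.1) contains Zhang's comparison theorem [16]. It also shows that
$$\Delta(\alpha^*)=0\ \text{ and }\ |\alpha-\alpha^*|<1\quad\Longrightarrow\quad\operatorname{err}(\alpha)=0. \tag{5.3}$$

The next lemma uses the suffix-average recursion of [4, 17], with a rescaled comparison vector as in perceptron bounds.

**Lemma 5.** For the parameters (1.2) and an absolute constant $C$,
$$E\Delta(\alpha_{T+1})\le C\Big\{D\Big(\frac{12}{\eta T}\Big)+\eta\,\mathcal E^*\Big\}.$$

**Proof.** Put $n=T+1$ and run one extra step, so that $\eta_t=\eta(n+1-t)^2/n^2$ for $t\le n$. Define
$$\ell_t(w)=(1-\langle w,\xi_t\rangle)_+,\quad F_t=E\mathcal E(\alpha_t),\quad\Sigma_k=\sum_{t=k}^n\eta_t,\quad\bar F_k=\frac1{\Sigma_k}\sum_{t=k}^n\eta_tF_t.$$
For $t\ge k$ and $u=(1+\eta_k)w$,
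$$\begin{aligned}|\alpha_{t+1}-u|^2-|\alpha_t-u|^2&\le2\eta_tI_t\big(\langle\alpha_t-u,\xi_t\rangle+\eta_k\big)\\&\le2\eta_t\big((1+\eta_k)\ell_t(w)-\ell_t(\alpha_t)\big).\end{aligned} \tag{5.4}$$
Indeed, $\langle\alpha_t,\xi_t\rangle=1-\ell_t(\alpha_t)$ if $I_t=1$, and $\ell_t(\alpha_t)=0$ otherwise.

First take $k=1$ and a deterministic $w$, and put $\Gamma=(1+\eta)\mathcal E(w)+2|w|^2/\Sigma_1$. Summing (5.4) gives $\bar F_1\le\Gamma$ and $E|\alpha_t-u|^2\le2\Sigma_1\Gamma$ for all $t$. Since $|u|^2\le2\Sigma_1\Gamma$, we get $E|\alpha_t|^2\le8\Sigma_1\Gamma$.

Next take $\alpha_k$ in place of $w$ in (5.4), and sum over $t\ge k$. This gives
$$\bar F_k\le(1+\eta_k)F_k+\epsilon_k,\qquad\epsilon_k=4\eta_k^2\Sigma_1\Gamma/\Sigma_k.$$
Thus $\bar F_k-F_k\le\eta_k\bar F_k+\epsilon_k$. For $k<n$ we have $\Sigma_k\ge\Sigma_{k+1}\ge\eta(n+1-k)^3/(24n^2)$, and $\Sigma_1\le\eta n$. Therefore
$$\bar F_{k+1}=\bar F_k+\frac{\eta_k}{\Sigma_{k+1}}(\bar F_k-F_k)\le\Big(1+\frac{24\eta}n\Big)\bar F_k+\frac{2304\eta^2}n\Gamma.$$
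Iterating and using $\Sigma_1\ge\eta T/3$, we obtain
$$F_n=\bar F_n\le(1+C\eta)\Big(\mathcal E(w)+\frac{6|w|^2}{\eta T}\Big).$$
Minimize over $w$ and subtract $\mathcal E^*$. ∎

We also need a drift estimate of the type introduced by Hajek [18].

**Lemma 6.** Let $F$ be convex on $\mathbb R^m$. Let $\mathcal C$ be a nonempty closed convex set, with projection $\Pi$ and distance function $d$. Suppose that, for some $\delta,\sigma>0$,
$$F(\alpha)-F(\Pi\alpha)\ge\sigma d(\alpha)\qquad\text{whenever }d(\alpha)\ge\delta.$$
Let $\alpha_1=0$ and $\alpha_{t+1}=\alpha_t-\eta_tG_t$, where $G_t$ is $\mathcal F_{t+1}$-measurable, $|G_t|\le2$ and $E(G_t\mid\mathcal F_t)\in\partial F(\alpha_t)$. Let the steps be deterministic, with $0<\eta_t\le\eta\le\min\{\delta/2,\sigma\delta/4\}$. If $\sum_{i<t}\eta_i\ge4d(0)/\sigma$, then
$$\Pr\{d(\alpha_t)>3\delta\}\le t\exp\Big(-\frac{\sigma\delta}{32\eta}\Big).$$

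**Proof.** Write $d_i=d(\alpha_i)$. If $d_i\ge\delta$, put
$$M_i=\big\langle E(G_i\mid\mathcal F_i)-G_i,\ (\alpha_i-\Pi\alpha_i)/d_i\big\rangle,$$
and otherwise put $M_i=0$. These are martingale differences with $|M_i|\le4$. When $d_i\ge\delta$, concavity of the square root and the subgradient inequality give
$$d_{i+1}\le|\alpha_i-\Pi\alpha_i-\eta_iG_i|\le d_i-\sigma\eta_i+\eta_iM_i+\frac{2\eta_i^2}\delta\le d_i-\frac{\sigma\eta_i}2+\eta_iM_i.$$

Suppose $d_t>3\delta$. Let $k$ be the least index with $d_k,\dots,d_t\ge\delta$, and put $\Lambda_k=\sum_{i=k}^{t-1}\eta_i$. Either $k>1$ and $d_k\le2\delta$, or $k=1$ and $d_k\le\sigma\Lambda_k/4$. In both cases
$$\sum_{i=k}^{t-1}\eta_iM_i\ge\delta+\sigma\Lambda_k/4.$$
For each fixed $k<t$, Azuma's inequality bounds the probability of this event by
$$\exp\Big(-\frac{(\delta+\sigma\Lambda_k/4)^2}{32\eta\Lambda_k}\Big)\le\exp\Big(-\frac{\sigma\delta}{32\eta}\Big).$$
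Sum over $k$. ∎

## 6 Error Bounds and Learning Rates

**Proof of Theorem 2.** Lemma 5 and (5.1) prove part (1). They also prove part (2) when $\mathcal E^*=0$. So assume that $m=2$, that $f_\rho\ne0$ almost everywhere, and that $\mathcal E^*>0$. Then $N=\{0<|f_\rho|<1\}$ has positive measure. We take $T$ large throughout.

*Step 1: the shape of the risk.* As in [20], we distinguish cases according to whether some direction never increases the loss.

In Case I, no unit vector $w$ has $\langle w,\xi\rangle\ge0$ almost surely. By compactness of the unit circle, $\mathcal E(\alpha)\ge c|\alpha|$. So the sublevel sets of $\Delta$ are compact.

In Case II, after a rotation, $\xi=(a,b)$ with $b\ge0$ almost surely. Write $\alpha=(v,z)$, $\alpha_t=(v_t,z_t)$ and $\Phi=(\Phi_1,\Phi_2)$. Both labels occur on $N$, so $\Phi_2=0$ almost everywhere on $N$. By (5.2),
$$\int_N\vartheta\,|v\Phi_1-f_c|\,d\rho_X\le\Delta(v,z).$$
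Since $\inf\Delta=0$, the constant $c_*=\int_N\vartheta|\Phi_1|\,d\rho_X$ is positive. By the triangle inequality, $v$ converges along any minimizing sequence to a number $v^*$, and
$$c_*|v-v^*|\le\Delta(v,z)\qquad\text{for all }(v,z). \tag{6.1}$$
Passing to the limit in (5.1) shows that
$$f_cv^*\Phi_1\ge1\qquad\text{almost everywhere on }\{\Phi_2=0\}. \tag{6.2}$$

*Step 2: the iterates enter a small sublevel set.* Fix $\delta>0$ and let $\mathcal C=\{\Delta\le\delta\}$. We claim that there is $L<\infty$ such that every point of $\mathcal C$ lies within distance $L$ of $\{\Delta\le\delta/2\}$.

In Case I this follows from compactness. In Case II, $v$ is bounded on $\mathcal C$ by (6.1). Fix $(v_0,z_0)$ with $\Delta(v_0,z_0)\le\delta/2$. If $b=0$ almost surely, compare $(v,z)$ with $(v_0,z)$. Otherwise the inequality $\mathcal E(v,z)\ge1-|v|-zEb$ bounds $z$ from below on $\mathcal C$. Since $\Delta$ is nonincreasing in $z$, we may compare $(v,z)$ with $(v_0,\max\{z,z_0\})$. This proves the claim.

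We now use Robinson's argument [19]. Let $\Delta(\alpha)=\delta+g$ with $g>0$, and let $d$ be the distance from $\alpha$ to $\mathcal C$. Some $\alpha'$ has $\Delta(\alpha')\le\delta/2$ and $|\alpha-\alpha'|\le d+L$. By convexity,
$$\alpha+\frac g{g+\delta/2}(\alpha'-\alpha)\in\mathcal C.$$
Hence $d\le g(d+L)/(g+\delta/2)$, that is, $g\ge\delta d/(2L)$.

Lemma 6 therefore applies with $F=\Delta$, $G_t=-I_t\xi_t$ and $\eta=(\log T)^{-2}$. As $\Delta$ is $1$-Lipschitz, the event
$$\mathcal G=\{\Delta(\alpha_t)\le4\delta\text{ for all }T/4\le t\le T+1\}$$
has probability at least $1-(T+1)^2e^{-c\log^2T}\ge1-1/T$.

In Case I, choose $\delta$ so small that every point of $\{\Delta\le4\delta\}$ is at distance less than $1$ from a minimizer. By (5.3), the excess error vanishes on $\mathcal G$. This finishes Case I.

*Step 3: the second coordinate in Case II.* Take $\delta=c_*/32$. On $\mathcal G$ we then have $|v_t-v^*|\le1/8$ for $t\ge T/4$. Define
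$$\varphi(z)=\Pr\{b>0,\ av^*+bz\le1/8\}.$$
This function is nonincreasing and left-continuous. By (6.2), $\operatorname{err}(\alpha_{T+1})\le\varphi(z_{T+1})$ on $\mathcal G$. Also, $z_t$ is nondecreasing and starts at $0$.

Put $\lambda'=512/(\eta T)$ and $\epsilon=C_0(\lambda')^\beta$, where $C_0>0$ is chosen by (0.3) so that $D(\lambda')\le\epsilon$. Write $\alpha_{\lambda'}=(v',R)$. Then
$$\Delta(v',R)\le\epsilon,\qquad R^2\le\epsilon\eta T/256,\qquad|v'-v^*|\le1/8,$$
the last by (6.1). Examples with $b>0$ are noise-free, so (5.1) and Markov's inequality give
$$\Pr\{b>0,\ av^*+bR<3/8\}\le\Pr\{b>0,\ av'+bR<1/2\}\le2\epsilon. \tag{6.3}$$

If $\varphi(0)<3\epsilon$, the excess error on $\mathcal G$ is below $3\epsilon$. Otherwise, (6.3) shows that there is a largest $\bar z$ with $\varphi(\bar z)\ge3\epsilon$, and that $0\le\bar z<R$. The set
$$\Omega=\{b>0,\ av^*+b\bar z\le1/8,\ av^*+bR\ge3/8\}$$
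has probability at least $\epsilon$, and $b\ge1/(4R)$ on $\Omega$.

Suppose that $\mathcal G$ holds and $z_{T+1}\le\bar z$. Every $t\in[T/4,T/2]$ with $\xi_t\in\Omega$ then triggers an update, which increases $z_t$ by at least $\eta/(16R)$. So there are at most $16R^2/\eta\le\epsilon T/16$ such times. Unconditionally, their number is binomial with mean at least $\epsilon T/5$. Chernoff's bound gives
$$\Pr(\mathcal G\cap\{z_{T+1}\le\bar z\})\le e^{-c\epsilon T}.$$
Consequently
$$E\operatorname{err}(\alpha_{T+1})\le3\epsilon+e^{-c\epsilon T}+1/T=O\big(T^{-\beta}(\log T)^{2\beta}\big).\qquad∎$$

**Remark 2.** The same rates can be attained with $\lambda>0$. The proof above bounds the expectation of $\int|f_\rho|\mathbf 1\{f_cf_\alpha\le0\}\,d\rho_X$ at $\alpha=\alpha_{T+1}$. This function of $\alpha$ is upper semicontinuous and dominates $\operatorname{err}$.

The proof is unchanged if $\eta$ is multiplied by a factor in $[1/2,1]$. For all but countably many factors, the ties $\langle\alpha_t,\xi_t\rangle=1$ have probability zero, because there are finitely many update patterns. For such a factor, $\alpha_{T+1}$ is almost surely continuous in $\lambda$ at $0$. By Fatou's lemma, the bounds hold up to a factor $2$ for all sufficiently small $\lambda>0$, depending on $T$ and $\rho$.

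**Proof of Theorem 3.** Suppose first that $\Delta(\alpha^*)=0$ for some $\alpha^*$. Then $|\alpha_\lambda|\le|\alpha^*|$, and $\Delta(\alpha_\lambda)\to0$ as $\lambda\to0$. So we may fix $\lambda>0$ for which $\alpha_\lambda$ lies within distance $1/2$ of a minimizer.

Put $F=\mathcal E+\frac\lambda2|\cdot|^2$. Strong convexity gives $F(\alpha)-F(\alpha_\lambda)\ge\frac\lambda2|\alpha-\alpha_\lambda|^2$, as in Theorem 2 of [1]. When $\lambda\eta_t\le1$, induction gives $|\alpha_t|\le1/\lambda$, so $G_t=\lambda\alpha_t-I_t\xi_t$ has norm at most $2$. For large $T$, apply Lemma 6 with
$$\mathcal C=\{\alpha_\lambda\},\qquad\delta=\frac18,\qquad\sigma=\frac\lambda{16},\qquad\eta_t=\frac{1+4|\alpha_\lambda|/\sigma}T.$$
Together with (5.3), it gives $E\operatorname{err}(\alpha_{T+1})\le(T+1)e^{-c'T}$, as required.

In case (a), $f_c$ lies in the $L^1$ closure of a finite-dimensional space. Hence $f_c=f_{\alpha^*}$ almost everywhere for some $\alpha^*$. In case (b), the $\alpha_\lambda$ are bounded as $\lambda\to0$, and any cluster point has $\Delta=0$.

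In case (c), a minimizer exists if $\xi=0$ almost surely or if $\xi$ takes both signs with positive probability. Otherwise we may assume $\xi\ge0$ and $\Pr(\xi=0)<1$. Then (5.1) and $\inf\Delta=0$ force $f_c\Phi>0$ almost everywhere on $\{f_\rho\ne0\}$. So every $\alpha>0$ has zero excess error. For any admissible parameters, $\alpha_{T+1}>0$ except with probability $\Pr(\xi=0)^T$. ∎

## 7 Conclusion

For the hinge loss, fixed centres and admissible parameters, we have determined how far the exponent $\beta/(2\beta+2)$ of [1] can be raised. Under (0.3) with $0<\beta<1$, it can be doubled and no more once $m\ge3$. One distribution with bounded label noise shows this at every sample size, and deterministic averaging does not help. For $m=2$ and an almost everywhere unique Bayes rule, the exact exponent is $\beta$. Under the stronger assumption (0.2), exponential convergence is possible in every fixed dimension.

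The lower bounds do not cover unbounded or data-dependent step sizes. We have not optimized the logarithmic factors, nor treated the case $m=2$ when $f_\rho$ vanishes on a set of positive measure.
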